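# Lagrange multipliers for a fractional diffusion equation with state constraints: rational and irrational orders

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional diffusion equation; Optimal control; State constraints; Lagrange multiplier; Optimal cost

**Abstract.** We study a tracking problem for a time-fractional diffusion equation of order $0<\alpha<1$ with bounded data. The control lies between pointwise bounds that enclose a neighbourhood of zero near the lateral boundary. The state constraint is convex, has nonempty interior in the uniform norm, and is inactive near the lateral boundary and the initial time. For irrational $\alpha$, a feasible problem has at most one Lagrange multiplier, however the active sets overlap, and it has one if and only if Slater's condition holds. Both statements fail at every rational order. For $\alpha=m/q$ in lowest terms, two multipliers differ in $L^1$ by at most $Cq^{-2}$ times the distance between the associated measures, and this rate is attained. Under Slater's condition the optimal cost is differentiable in $\alpha$ at irrational orders. We construct one problem, with a constraint of integral type, whose optimal cost is differentiable at exactly these orders.

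## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set of class $\mathcal C^2$ and let $T>0$. Write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\partial_pQ=\overline\Sigma\cup(\Omega\times\{0\})$. For $0<\alpha<1$, the state $y$ associated with a control $v$ solves

$$
\begin{cases}
Ly:=D^\alpha_{RL}y-\Delta y=h+v&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
I^{1-\alpha}y(0^+)=0&\text{in }\Omega,
\end{cases}\tag{1}
$$

where $D^\alpha_{RL}$ and $I^{1-\alpha}$ are the Riemann–Liouville derivative and integral. Given $\kappa>0$ and closed convex sets $K$ and $\mathcal U_{ad}$, the control problem is

$$
\min\Big\{J(y,v)=\tfrac12\|y-z_d\|^2_{L^2(Q)}+\tfrac\kappa2\|v\|^2_{L^2(Q)}:\ (y,v)\text{ solves (1)},\ y\in K,\ v\in\mathcal U_{ad}\Big\}.\tag{2}
$$

For equations of integer order, the existence of multipliers under Slater type conditions is classical; see Bergounioux and Tiba [1] and Casas [2]. Christof and Vexler [3] obtained more regular multipliers under a compatibility condition. Uniqueness is more delicate. Shapiro [4] gave abstract criteria, and Casas and Tröltzsch [5] gave a sufficient condition for elliptic problems with both control and state constraints. These conditions involve the unknown solution. For the heat equation some restriction is unavoidable: if both constraints are strictly active on an open set, any small test function supported there can be added to the multiplier of the state equation.

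For the fractional equation (1), Mophou [6] treated the unconstrained problem, and Jin, Li and Zhou [7] analysed control bounds. Mophou and N'Guérékata [8] introduced problem (2). Let $(\bar y,\bar v)$ be its solution and $\bar p$ the adjoint state with right-hand side $\bar y-z_d$. Under a Slater type condition they obtained $\rho\in L^2(Q)$ such that

$$
\int_QL(z-\bar y)\,(\bar p+\rho)\,dx\,dt\ge0\quad\text{for all states }z\in K,\tag{3}
$$

$$
\int_Q(\kappa\bar v-\rho)(v-\bar v)\,dx\,dt\ge0\quad\text{for all }v\in\mathcal U_{ad}.\tag{4}
$$

Their multiplier is the limit of a subsequence of penalized multipliers. In this paper we ask whether (3)–(4) determine $\rho$.

Let $X$ be the space of continuous functions on $\overline Q$ that vanish on $\partial_pQ$, with the uniform norm. Its dual $X'$ consists of the finite measures on $\Omega\times(0,T]$, with the total variation norm. Throughout, $h,z_d\in L^\infty(Q)$, problem (2) has an admissible pair, and the following assumptions hold.

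**(H1)** $\mathcal U_{ad}=\{v:a\le v\le b\}$ with $a\le b$ in $L^\infty(Q)$. There is $d>0$ such that $a\le-d$ and $b\ge d$ wherever $\operatorname{dist}(x,\partial\Omega)<d$.

**(H2)** $K\subset X$ is closed and convex with nonempty interior. For $y\in K$, each measure in the normal cone $N_K(y)=\{\mu\in X':\int(z-y)\,d\mu\le0\ \forall z\in K\}$ has compact support in $\Omega\times(0,T]$.

Assumption (H2) holds for bounds $\psi_-\le y\le\psi_+$ when $\psi_-<\psi_+$ are continuous on $\overline Q$ and $\psi_-<0<\psi_+$ on $\partial_pQ$, since normal measures live on the contact set. Either bound may be omitted. In particular, constant bounds $a<0<b$ and $\psi_-<0<\psi_+$ satisfy both assumptions. Nothing is assumed about how the active sets meet.

The answer depends on the arithmetic of $\alpha$.

- If $\alpha$ is irrational, there is at most one multiplier, even in $L^1(Q)$, and Slater's condition is necessary as well as sufficient for its existence (Theorem 3.4). Both statements fail for every rational $\alpha$, the first even with constant bounds (Theorem 3.7).
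- If $\alpha=m/q$ in lowest terms, two multipliers with associated measures $\mu_1,\mu_2$ differ in $L^1(Q)$ by at most $C(\Omega,T)q^{-2}\|\mu_1-\mu_2\|$ (Theorem 3.5). For one fixed problem with pointwise bounds, the multiplier set has diameter comparable to $q^{-2}$ at every rational order (Theorem 3.7).
- Under Slater's condition, the optimal cost is differentiable in $\alpha$ at irrational orders (Theorem 4.1). For one fixed problem with a constraint of integral type, it has a corner at every rational order (Theorem 4.3).

Irrational orders are known to play a special role in inverse problems. Janno and Kian [9] showed that, for such orders, a source $\sigma(t)f(x)$ is determined by the boundary flux measured after the source has stopped. Cheng, Jin, Kian and Li [10] extended this to sparse data. The idea of continuing a Laplace transform around the origin, which we apply to measures in Proposition 3.3, appears in [9]. Our examples use the fact that $D^\alpha_{RL}-\Delta$ formally divides $\partial_t^m-\Delta^q$; for this link with equations of higher order, see Baeumer, Meerschaert and Nane [11]. We are not aware of published results connecting the arithmetic of $\alpha$ with multipliers or with the optimal cost.

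Section 2 collects properties of the solution operator and an approximation lemma. Section 3 deals with the multipliers and Section 4 with the optimal cost. Section 5 contains some remarks.

## 2. Preliminaries

**Definition 2.1.** For $\gamma>0$ let $I^\gamma f(t)=\Gamma(\gamma)^{-1}\int_0^t(t-\tau)^{\gamma-1}f(\tau)\,d\tau$, and let $D^\alpha_{RL}=\partial_tI^{1-\alpha}$. If $g$ is smooth on $[0,T]$ and vanishes near $T$, its right derivative of order $\gamma\ge0$ is

$$
D_-^\gamma g(t)=\frac{(-1)^k}{\Gamma(k-\gamma)}\int_t^T(\tau-t)^{k-\gamma-1}g^{(k)}(\tau)\,d\tau,
$$

where $k>\gamma$ is any integer. We put $L^*=D_-^\alpha-\Delta$.

The function $D_-^\gamma g$ is smooth in $(\gamma,t)$ and vanishes to the right of the support of $g$. Moreover

$$
D_-^\gamma D_-^{\gamma'}=D_-^{\gamma+\gamma'},\qquad D_-^mg=(-1)^mg^{(m)}\ \ (m\in\mathbb N),\qquad\|D_-^\gamma g\|_\infty\le2(1+T)\|g^{(\lceil\gamma\rceil)}\|_\infty.\tag{5}
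$$

**Lemma 2.2** ([12]). *For $0<\beta<1$ and $r>0$ there is a probability density $\eta_r^\beta$ on $\mathbb R$, vanishing for $t\le0$, with*

$$
\int e^{-st}\eta_r^\beta(t)\,dt=e^{-rs^\beta},\qquad\operatorname{Re}s\ge0.\tag{6}
$$

*For $t>0$ it is given by*

$$
\eta_r^\beta(t)=\frac1\pi\int_0^\infty e^{-t\tau-r\tau^\beta\cos\pi\beta}\sin(r\tau^\beta\sin\pi\beta)\,d\tau.\tag{7}
$$

By Fourier inversion, $\eta_r^\beta(t)$ is smooth in $(\beta,r,t)$ and $\eta_r^\beta\le C_\beta r^{-1/\beta}$. By (7), it extends holomorphically to $\operatorname{Re}t>0$, continuously in $r$.

Let $k_r(x,x')$ be the Dirichlet heat kernel of $\Omega$. It is symmetric, continuous up to the boundary, zero there and positive inside. It is dominated by the Gaussian kernel, and $\int_\Omega k_r(x,x')\,dx'\le Ce^{-cr}$. The unique solution of (1) with right-hand side $f\in L^2(Q)$ is

$$
Sf(x,t)=\int_0^\infty\!\!\int_Qk_r(x,x')\,\eta_r^\alpha(t-t')\,f(x',t')\,dx'dt'\,dr.\tag{8}
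$$

This is the eigenfunction expansion of [13], because $\int_0^\infty e^{-\lambda r}\eta_r^\alpha\,dr$ has Laplace transform $(s^\alpha+\lambda)^{-1}$. The transposed kernel defines $S^*:X'\to L^1(Q)$, with $\int Sf\,d\mu=\int_Qf\,S^*\mu$ for bounded $f$. On functions, $S^*$ is obtained from $S$ by reversing time, and $\bar p=S^*(\bar y-z_d)$.

By uniqueness, $SLz=z$ for smooth $z\in X$, and $S^*L^*u=u$ for smooth $u$ vanishing on $\Sigma$ and near $t=T$. We write $S_\alpha$ and $L_\alpha$ when the order varies.

**Lemma 2.3.**

*(i) $S$ maps $L^\infty(Q)$ onto a dense subspace of $X$, so $S^*$ is injective. The norms of $S$ and $S^*$ on $L^\infty(Q)$ are bounded by a constant $C_S$ independent of $\alpha$.*

*(ii) If $(f_n)$ is bounded in $L^\infty(Q)$ and $f_n\to f$ in $L^2(Q)$, then $Sf_n\to Sf$ in $X$.*

*(iii) If $f\in L^\infty(Q)$ and $\mu\in X'$ has compact support, then $S^*(f-\mu)(x,t)\to0$ uniformly in $t$ as $\operatorname{dist}(x,\partial\Omega)\to0$.*

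**Proof.** For fixed $r$, the inner integral in (8) is a bounded operator from $L^1(Q)$ to $X$. Its norm on $L^\infty(Q)$ is at most $Ce^{-cr}$. This gives the bounds in (i), and (ii) follows by dominated convergence. The range is dense because it contains $\mathcal C_c^\infty(\Omega\times(0,T])$.

Assertion (iii) for $S^*f$ follows from (i) by reversing time. If $\mu$ is supported in $\Omega_0\times(0,T]$ with $\Omega_0\subset\Omega$ compact, then

$$
|S^*\mu(x,t)|\le C_\alpha\|\mu\|\int_0^\infty\sup_{x'\in\Omega_0}k_r(x,x')\,r^{-1/\alpha}\,dr.
$$

The integrand tends to zero as $x$ approaches $\partial\Omega$. For such $x$ it is dominated by the integrable function $Cr^{-N/2-1/\alpha}e^{-c/r}$. □

We denote by $\|\cdot\|_W$ the $L^1$ norm of the inverse Fourier transform. This norm is invariant under dilations of the variables.

**Lemma 2.4.** *There is a bounded operator $S'_\alpha:L^\infty(Q)\to X$ such that*

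$$
\|S_\beta-S_\alpha-(\beta-\alpha)S'_\alpha\|_{L^\infty\to X}=O(|\beta-\alpha|^2)\quad\text{as }\beta\to\alpha.
$$

*Lemma 2.3(ii) also holds for $S'_\alpha$.*

**Proof.** Put $s=i\sigma$. Differentiate $e^{-rs^\beta}$ once and twice in $\beta$, then replace $s$ by $r^{-1/\beta}s$. The resulting functions of $\sigma$ are

$$
-s^\beta(\log s-\beta^{-1}\log r)e^{-s^\beta},\qquad(s^{2\beta}-s^\beta)(\log s-\beta^{-1}\log r)^2e^{-s^\beta}.
$$

For $p>1$ close to $1$ and $\beta$ near $\alpha$, their $W^{1,p}(\mathbb R)$ norms are at most $C(1+\log^2r)$. The Hausdorff–Young and Hölder inequalities give $\|\cdot\|_W\le C_p\|\cdot\|_{W^{1,p}}$. Hence

$$
\|\partial_\beta\eta_r^\beta\|_{L^1}+\|\partial^2_\beta\eta_r^\beta\|_{L^1}\le C(1+\log^2r).
$$

Define $S'_\alpha$ by (8) with $\partial_\alpha\eta_r^\alpha$ in place of $\eta_r^\alpha$. Since $(1+\log^2r)e^{-cr}$ is integrable, Taylor's formula and the proof of Lemma 2.3 give both assertions. □

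Fix real even Schwartz functions $\Phi$ on $\mathbb R^N$ and $\varphi$ on $\mathbb R$ whose Fourier transforms are supported in the unit ball and equal $1$ on the ball of radius $1/2$. For $\lambda>0$ put $\Lambda=\lambda^{2/\alpha}$ and $\varphi_\Lambda(t)=\Lambda\varphi(\Lambda t)$. Let $P_\lambda$ be convolution with $\lambda^N\Phi(\lambda x)\varphi_\Lambda(t)$. The following inequality of Jackson type is uniform in $\alpha$.

**Lemma 2.5.** *Let $f\in\mathcal C_c^\infty(Q)$ with $|f|\le1$. There is a bounded smooth function $Y$ on $\mathbb R^{N+1}$, zero for $t\le0$, such that $LY=f$ in $Q$ and*

$$
\sup_t\|Y(\cdot,t)\|_{L^1(\mathbb R^N)}\le2(1+T)|\Omega|,\qquad\|Y-P_\lambda Y\|_\infty\le C\lambda^{-2}\quad(\lambda>0),\tag{9}
$$

*where $C$ depends only on $N$.*

**Proof.** Define $Y$ by (8) with the Gaussian kernel in place of $k_r$. Boundedness and the first estimate follow from $\int_0^\infty\eta_r^\alpha(t)\,dr=t^{\alpha-1}/\Gamma(\alpha)$. We have $\widehat Y=\widehat f/\ell$, where $\ell=(i\sigma)^\alpha+|\xi|^2$. By scaling, it suffices to bound the $W$ norm of

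$$
\frac{1-\widehat\Phi(\xi)\widehat\varphi(\sigma)}{\ell}=\widehat\varphi\,\frac{1-\widehat\Phi}{\ell}+\frac{1-\widehat\varphi}{\ell}
$$

independently of $\alpha$. Since $\|e^{-r(i\sigma)^\alpha}\|_W=1$,

$$
\|(1-\widehat\Phi)/\ell\|_W\le\int_0^\infty\|(1-\widehat\Phi)e^{-r|\xi|^2}\|_W\,dr\le C\int_0^\infty e^{-r/8}\,dr.
$$

For the second term let $E(z)=(z+|\xi|^2)^{-1}$. The Gaussian semigroup is bounded analytic of angle $\pi/2$ on $L^1(\mathbb R^N)$. Thus $E$ is holomorphic in the $W$ norm and $\|E(z)\|_W\le C/|z|$ for $|\arg z|\le3\pi/4$. Cauchy's inequalities give

$$
\|\partial_\omega^kE(e^\omega)\|_W\le Ce^{-\operatorname{Re}\omega},\qquad k=1,2,\quad|\operatorname{Im}\omega|\le\pi/2.\tag{10}
$$

Put $E_j=E(2^{j\alpha})$ and $\chi_j(\sigma)=\widehat\varphi(2^{-j-1}\sigma)-\widehat\varphi(2^{-j}\sigma)$. Summation by parts yields

$$
\frac{1-\widehat\varphi}{\ell}=\sum_{j\ge0}\chi_j(\sigma)\big[E((i\sigma)^\alpha)-E_j\big]+\sum_{j\ge0}\big[\widehat\varphi(2^{-j-1}\sigma)-\widehat\varphi(\sigma)\big](E_j-E_{j+1}).
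$$

By (10), the $j$th term of the second sum has norm at most $C\alpha2^{-j\alpha}$.

In the $j$th term of the first sum, replace $\sigma$ by $2^j\sigma$. The result is supported in $1/2\le|\sigma|\le2$. Apply (10) with $\omega=\alpha(j\log2+\log(i\sigma))$: this term and its first two $\sigma$-derivatives are at most $C\alpha2^{-j\alpha}$ in the $W$ norm with respect to $\xi$. After two integrations by parts, its full $W$ norm obeys the same bound. Finally, $\alpha\sum_j2^{-j\alpha}\le2$. □

## 3. Lagrange multipliers

By Lemma 2.3(ii), the admissible controls form a closed bounded convex subset of $L^2(Q)$. Hence (2) has a unique solution $(\bar y,\bar v)$. Let $V(\alpha)$ be the optimal cost. Slater's condition reads

$$
\text{there is }v_0\in\mathcal U_{ad}\text{ such that }S(h+v_0)\in\operatorname{int}K.\tag{11}
$$

**Definition 3.1.** A *multiplier* is a function $\rho\in L^1(Q)$ that satisfies (4), and satisfies (3) for all $z\in K\cap S(L^\infty(Q))$. The set of multipliers is denoted by $\mathcal R_\alpha$.

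For pointwise bounds, this set contains every multiplier in the sense of [8]. We shall use the Lagrangian

$$
\mathcal L_\alpha(v,\mu)=J(S(h+v),v)+\int S(h+v)\,d\mu-\sup_{z\in K}\int z\,d\mu .
$$

The next proposition is standard convex analysis (compare [2,14]).

**Proposition 3.2.**

*(i) A function $\rho$ is a multiplier if and only if (4) holds and*

$$
\rho=S^*(z_d-\bar y-\mu)\quad\text{for some }\mu\in N_K(\bar y).\tag{12}
$$

*The measure $\mu$ is determined by $\rho$. The set $\mathcal M_\alpha$ of these measures consists of the $\mu$ with $\mathcal L_\alpha(\cdot,\mu)\ge V(\alpha)$ on $\mathcal U_{ad}$. Any admissible pair satisfying (4) and (12) is optimal.*

*(ii) If $v_0\in\mathcal U_{ad}$ and $K$ contains the ball of radius $r>0$ about $y_0=S(h+v_0)$, then $\mathcal M_\alpha\ne\emptyset$ and $\|\mu\|\le J(y_0,v_0)/r$ on $\mathcal M_\alpha$.*

*(iii) If (11) fails, then $\mathcal R_\alpha$ is empty or contains a half-line.*

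**Proof.** (i) Let $X_0=S(L^\infty(Q))$. If (3) holds, the linear form $z\mapsto-\int_QLz\,(\bar p+\rho)$ is bounded above on $K\cap X_0$, which contains a ball of $X_0$ for the uniform norm. It therefore extends to a unique $\mu\in X'$, and $\bar p+\rho=-S^*\mu$. As $K\cap X_0$ is dense in $K$, we get $\mu\in N_K(\bar y)$. The converse is immediate.

Next, $\mathcal L_\alpha(\bar v,\mu)\le J(\bar y,\bar v)$, with equality exactly when $\mu\in N_K(\bar y)$. Given (12), inequality (4) says that $\bar v$ minimizes the convex function $\mathcal L_\alpha(\cdot,\mu)$ over $\mathcal U_{ad}$. The remaining assertions follow.

(ii) In $X\times\mathbb R$, separate the open convex set $\operatorname{int}K\times(-\infty,V(\alpha))$ from

$$
\{(S(h+v),\tau):v\in\mathcal U_{ad},\ \tau\ge J(S(h+v),v)\}.
$$

By (11), the coefficient of $\tau$ is nonzero. Normalizing it gives $\mu\in\mathcal M_\alpha$. Every such $\mu$ satisfies $0\le\mathcal L_\alpha(v_0,\mu)\le J(y_0,v_0)-r\|\mu\|$.

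(iii) Separation gives $\mu_0\ne0$ with $\int z\,d\mu_0\le\int S(h+v)\,d\mu_0$ for all $z\in K$ and $v\in\mathcal U_{ad}$. Thus $\mu_0\in N_K(\bar y)$ and $\int_Q(v-\bar v)S^*\mu_0\ge0$ on $\mathcal U_{ad}$. If $\rho$ is a multiplier, so is $\rho-\tau S^*\mu_0$ for every $\tau\ge0$, and $S^*\mu_0\ne0$. □

From now on we fix $R>\sup_\Omega|x|$.

**Proposition 3.3.** *Let $\rho_1,\rho_2$ be multipliers with measures $\mu_1,\mu_2$. Put $\nu=\mu_1-\mu_2$ and $u=\rho_2-\rho_1=S^*\nu$. Then*

$$
\int_Qu\,LY\,dx\,dt=\int Y\,d\nu\quad\text{for all }Y\in\mathcal C^\infty(\overline Q)\text{ with }Y(\cdot,0)=0.\tag{13}
$$

*Moreover, for each unit vector $\theta$, the entire function $F_\theta(s,\zeta)=\int e^{st+\zeta\theta\cdot x}\,d\nu(x,t)$ satisfies*

$$
F_\theta\big(e^\omega,\pm e^{\alpha\omega/2}e^{i\pi k\alpha}\big)=0\quad\text{for all }\omega\in\mathbb C,\ k\in\mathbb Z.\tag{14}
$$

*In particular, $\int d\nu=0$.*

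**Proof.** Inequality (4) means that $\bar v$ is the pointwise projection of $\rho_i/\kappa$ onto $[a,b]$. By (H2) and Lemma 2.3(iii), $|\rho_i|<\kappa d$ for all $t$ when $x$ is close to $\partial\Omega$. There (H1) gives $\rho_1=\kappa\bar v=\rho_2$.

We can therefore choose $\chi\in\mathcal C_c^\infty(\Omega)$ equal to $1$ near the spatial projections of the supports of $u$ and $\nu$. As $L$ is local in $x$,

$$
\int_Qu\,LY=\int_Qu\,L(\chi Y)=\int SL(\chi Y)\,d\nu=\int Y\,d\nu.
$$

This proves (13), in which no lateral condition is imposed on $Y$.

Consider the plane waves

$$
Y_\tau(x,t)=\eta^{\alpha/2}_{R-\theta\cdot x}(t-\tau),\qquad\tau\in\mathbb R.
$$

For $\tau\ge0$, the function $Y_\tau$ vanishes for $t\le0$. Its Laplace transform $\exp(-s\tau-(R-\theta\cdot x)s^{\alpha/2})$ is annihilated by $s^\alpha-\Delta$, so $LY_\tau=0$. By (13), $\Psi(\tau)=\int Y_\tau\,d\nu$ vanishes for $\tau\ge0$.

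By (H2), $\nu$ is supported in $\{t\ge\delta\}$ for some $\delta>0$. Formula (7) shows that $\Psi$ is analytic on $(-\infty,\delta)$. Hence $\Psi=0$ on $\mathbb R$. For $s>0$, Fubini's theorem and (6) give

$$
0=\int_{\mathbb R}e^{s\tau}\Psi(\tau)\,d\tau=e^{-Rs^{\alpha/2}}F_\theta(s,s^{\alpha/2}).
$$

The entire function $\omega\mapsto F_\theta(e^\omega,e^{\alpha\omega/2})$ is thus identically zero. Replacing $\omega$ by $\omega+2\pi ik$ and $\theta$ by $\pm\theta$ gives (14). Letting $\omega\to-\infty$ gives $\int d\nu=0$. □

**Theorem 3.4.** *Assume (H1)–(H2) and let $\alpha$ be irrational. Then (2) has exactly one multiplier if (11) holds, and none otherwise.*

**Proof.** Take two multipliers. For $s\ne0$, relation (14) gives infinitely many zeros of $F_\theta(s,\cdot)$ on a circle. Hence $F_\theta\equiv0$ for every $\theta$. The Fourier transform of $\nu$ vanishes, so the multipliers coincide. Proposition 3.2(ii)–(iii) completes the proof. □

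For $\alpha=m/q$, relation (14) provides only $2q$ zeros. They still force the low frequencies of $\nu$ to be very small.

**Theorem 3.5.** *Assume (H1)–(H2) and let $\alpha=m/q$ in lowest terms. Any two multipliers satisfy*

$$
\|\rho_1-\rho_2\|_{L^1(Q)}\le\frac C{q^2}\,\|\mu_1-\mu_2\|,\tag{15}
$$

*where $C$ depends only on $\Omega$ and $T$.*

**Proof.** Fix $\theta$. Let $\nu_j$ be the time marginal of the measure $(\theta\cdot x)^j\nu/j!$, and put $F_j(s)=\int e^{st}d\nu_j(t)$. Then

$$
\|\nu_j\|\le\frac{R^j}{j!}\|\nu\|,\qquad F_\theta(s,\zeta)=\sum_{j\ge0}F_j(s)\zeta^j.
$$

As $m$ and $q$ are coprime, the numbers $\pm e^{i\pi k\alpha}$ are all the $2q$th roots of unity. By (14), $F_\theta(s,\zeta)=0$ whenever $\zeta^{2q}=s^m\ne0$. The polynomial

$$
\zeta\mapsto\sum_{j<2q}\zeta^j\sum_{k\ge0}s^{mk}F_{j+2qk}(s)
$$

therefore has $2q$ distinct roots, and its coefficients vanish. Taking $s=-i\sigma$ and multiplying by $\widehat{\varphi_\Lambda}(\sigma)$, we find

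$$
\varphi_\Lambda*\nu_j=-\sum_{k\ge1}\big((-\partial_t)^{mk}\varphi_\Lambda\big)*\nu_{j+2qk},\qquad0\le j<2q.
$$

Bernstein's inequality gives $\|\partial_t^{mk}\varphi_\Lambda\|_{L^1}\le\Lambda^{mk}\|\varphi\|_{L^1}=\lambda^{2qk}\|\varphi\|_{L^1}$, so the series converges in $L^1$. Choose $\lambda=q/(4R)$. For $j\ge2q$ we have $(R\lambda)^j/j!\le(e/8)^j\le2^{-j}$. Consequently

$$
\sum_{j\ge0}\lambda^j\|\varphi_\Lambda*\nu_j\|_{L^1}\le2\|\varphi\|_{L^1}\|\nu\|\sum_{j\ge2q}\frac{(R\lambda)^j}{j!}\le C4^{-q}\|\nu\|,\tag{16}
$$

uniformly in $\theta$.

Let $f$ and $Y$ be as in Lemma 2.5. The spatial Fourier transform $\widetilde Y(\xi,t)$ is bounded by the first estimate in (9), and

$$
P_\lambda Y(x,t)=(2\pi)^{-N}\int_{|\xi|\le\lambda}\widehat\Phi(\xi/\lambda)\,e^{i\xi\cdot x}\,\big(\varphi_\Lambda*\widetilde Y(\xi,\cdot)\big)(t)\,d\xi.
$$

Integrate against $\nu$, expand $e^{i\xi\cdot x}$ in its power series, and apply (16) with $\theta=\xi/|\xi|$. This gives $|\int P_\lambda Y\,d\nu|\le C\lambda^N4^{-q}\|\nu\|$. By (13) and (9),

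$$
\Big|\int_Quf\Big|=\Big|\int Y\,d\nu\Big|\le C(\lambda^{-2}+\lambda^N4^{-q})\|\nu\|\le Cq^{-2}\|\nu\|.
$$

Taking the supremum over $f$ proves (15). □

We turn to examples. Let $B$ be a ball with $\overline B\subset\Omega$, let $0<t_1<t_2<T$, and put $Z=B\times(t_1,t_2)$. Fix $g\in\mathcal C_c^\infty(t_1,t_2)$ of Gevrey class $2$, with $g\ge0$ and $\max g=1$. Thus $\|g^{(k)}\|_\infty\le(Ck^2)^k$ for $k\ge1$. For $\alpha=m/q$ and $w\in\mathcal C_c^\infty(B)$, set

$$
u=\sum_{j=0}^{q-1}(D_-^{j\alpha}g)\,\Delta^{q-1-j}w,\qquad\nu=(-1)^mg^{(m)}w-g\,\Delta^qw.\tag{17}
$$

By (5), the sum $L^*u$ telescopes to $\nu$. Hence $u=S^*\nu$, where $\nu$ is supported in $Z$ and $u$ in $B\times[0,t_2)$.

**Lemma 3.6.** *There is $c>0$, depending only on $Z$ and $T$, such that for every $\alpha=m/q\in(0,1)$ one can choose $w$ in (17) with $|\nu|\le1$ and $\|u\|_{L^1(Q)}\ge cq^{-2}$.*

**Proof.** Choose $\chi\in\mathcal C_c^\infty(B)$, equal to $1$ on the concentric ball of half the radius, with $|\partial^\gamma\chi|\le(C_1q)^{|\gamma|}$ for $|\gamma|\le4q$. It is obtained by convolving an indicator function with $4q$ mollifiers of width proportional to $1/q$; see [15, Section 1.4]. By (5), $\|D_-^{j\alpha}g\|_\infty\le(C_2q^2)^j$ for $0\le j\le q$. Neither constant depends on $\alpha$.

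Put $\lambda=Mq$, $f=\chi\cos\lambda x_1$ and $A=1+\lambda^{-2}\Delta$. We have

$$
A(e^{i\lambda x_1}\phi)=e^{i\lambda x_1}(2i\lambda^{-1}\partial_1+\lambda^{-2}\Delta)\phi.
$$

We may therefore fix $M$, independent of $\alpha$, so large that $\|A^kf\|_\infty\le32^{-k}$ for $k\le2q$, and $2C_2/M^2\le1/33$.

Let $\Pi(z)=\sum_{k<q}\binom{q+k-1}kz^k$ be the Taylor polynomial of $(1-z)^{-q}$. Its coefficients sum to at most $4^q$. Take $w=(-\lambda^2)^{-q}\Pi(A)f$. Then

$$
\Delta^{q-j}w=(-\lambda^2)^{-j}(1-A)^{q-j}\Pi(A)f,\qquad0\le j\le q.
$$

The polynomial $(1-z)^{q-j}\Pi(z)$ has degree less than $2q$. Its coefficients of degree less than $q$ are those of $(1-z)^{-j}$, and the absolute values of the others sum to at most $8^q$. Since $q\ge2$,

$$
\lambda^{2j}\|\Delta^{q-j}w\|_\infty\le(32/31)^j+4^{-q}\le2^{j+1},\qquad\|\lambda^2\Delta^{q-1}w+f\|_\infty\le\tfrac1{31}+4^{-q}\le\tfrac18.
$$

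Inserting these bounds in (17), we obtain $|\nu|\le3$ and

$$
\|\lambda^2u+gf\|_\infty\le\tfrac18+4\sum_{j\ge1}33^{-j}=\tfrac14.
$$

For large $M$, the set $\{|gf|\ge1/2\}$ has measure bounded below independently of $q$. On this set $|u|\ge1/(4\lambda^2)$. It remains to divide $w$ by $3$. □

Several examples use a control that is switched off in $B$:

$$
b=-a=\mathbf 1_{(\Omega\setminus B)\times(0,T)}.\tag{18}
$$

These bounds satisfy (H1).

**Theorem 3.7.**

*(i) Take (18), $h=0$, $z_d=\mathbf 1_Z$ and $K=\{y\in X:y\le\operatorname{dist}(\cdot,Z)\}$. Then (11) holds for all $\alpha\in(0,1)$. The multiplier is unique for irrational $\alpha$, whereas*

$$
cq^{-2}\le\operatorname{diam}_{L^1(Q)}\mathcal R_{m/q}\le Cq^{-2}
$$

*for every reduced fraction $m/q\in(0,1)$, with $c,C>0$ independent of $m$ and $q$.*

*(ii) Let $\alpha$ be rational and let $a<0<b$, $\psi_-<0<\psi_+$ be any constant bounds. There are $h,z_d\in L^\infty(Q)$ for which (11) holds and (2) has two distinct smooth multipliers.*

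*(iii) For every rational $\alpha$ there is a problem satisfying (H1)–(H2) that has a multiplier but violates (11).*

**Proof.** For rational $\alpha$, let $u$ and $\nu$ be given by Lemma 3.6.

(i) For every $\alpha$, the pair $(0,0)$ satisfies (4) and (12) with $\rho=0$ and $\mu=\mathbf 1_Z$, so it is optimal. Since $Sa\le0$, with strict inequality in $\Omega\times(0,T]$, condition (11) holds with $v_0=a$. Theorem 3.4 covers irrational orders.

For $\alpha=m/q$, the measures $\mathbf 1_Z\pm\nu$ are nonnegative and carried by the contact set. They give $\rho=\mp u$ in (12). These functions satisfy (4) because $u$ is supported where $a=b$. This proves the lower bound. Every $\mu\in\mathcal M_\alpha$ is nonnegative and has mass $|Z|$ by Proposition 3.3, so (15) gives the upper bound.

(ii) Choose $\bar y\in\mathcal C_c^\infty(Q)$ with $0\le\bar y\le\psi_+$ and $\bar y=\psi_+$ on $Z$. Choose a smooth $\rho_0$, vanishing near $\Sigma$ and near $t=T$, with $\rho_0\le\kappa a-\|u\|_\infty$ on $B\times[0,t_2]$. Let $\bar v$ be the projection of $\rho_0/\kappa$ onto $[a,b]$, and set

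$$
h=L\bar y-\bar v,\qquad z_d=\bar y+L^*\rho_0+\mathbf 1_Z.
$$

The normal measures $\mathbf 1_Z\pm\nu$ give $\rho=\rho_0\mp u$ in (12). In both cases $\rho/\kappa$ projects onto $\bar v$. Thus $(\bar y,\bar v)$ is optimal and both functions are multipliers.

The function $\bar v-a$ is nonnegative and equals $|a|$ near $\Sigma$, so $S(\bar v-a)>0$ in $\Omega\times(0,T]$. Hence (11) holds with $v_0=\bar v-\varepsilon(\bar v-a)$ for small $\varepsilon>0$.

(iii) Take (18), $h=z_d=0$ and $K=\{y:\int_Qy\nu\le0\}$. Every $v\in\mathcal U_{ad}$ satisfies $\int_Q(Sv)\nu=\int_Qvu=0$, so (11) fails. The optimal pair is $(0,0)$, and $\rho=0$ is a multiplier. □

**Remark 3.8.** The measures in (ii) are bounded functions, so (3) holds for all states $z$ between the bounds with $Lz\in L^2(Q)$, as required in [8].

Suppose also that $N=1$ and $\alpha>2/3$. The inner integral in (8) has $L^2\to X$ norm at most $Cr^{-1/4-1/(2\alpha)}e^{-cr}$, so $S:L^2(Q)\to X$ is bounded. The state $S(h+v_0)$ then stays in $K$ under small $L^2$ perturbations of the source, which gives the qualification condition (49) of [8]. That condition therefore does not imply uniqueness.

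## 4. Optimal cost

We now keep the data and the constraints fixed and let the order vary. The formula below is of a classical type in parametric convex optimization [14, Section 4.3]. We include its short proof.

**Theorem 4.1.** *Assume (H1)–(H2), and let (11) hold at the order $\alpha$. Put $y'=S'_\alpha(h+\bar v)$. Then $V$ is finite near $\alpha$ and has the one-sided derivatives*

$$
V'_+(\alpha)=\int_Q(\bar y-z_d)y'+\max_{\mu\in\mathcal M_\alpha}\int y'\,d\mu,\qquad V'_-(\alpha)=\int_Q(\bar y-z_d)y'+\min_{\mu\in\mathcal M_\alpha}\int y'\,d\mu.\tag{19}
$$

*In particular, $V$ is differentiable at $\alpha$ if $\alpha$ is irrational.*

**Proof.** By Lemma 2.4, condition (11) holds for $\beta$ near $\alpha$ with the same $v_0$ and a uniform radius. Let $v_\beta$ be the optimal control and choose $\mu_\beta\in\mathcal M_\beta$. These measures are uniformly bounded by Proposition 3.2(ii).

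Let $\mu\in\mathcal M_\alpha$. We have $\mathcal L_\beta(v_\beta,\mu)\le V(\beta)\le\mathcal L_\beta(\bar v,\mu_\beta)$ and $\mathcal L_\alpha(\bar v,\mu_\beta)\le V(\alpha)$. Strong convexity gives $\mathcal L_\alpha(v_\beta,\mu)\ge V(\alpha)+\frac\kappa2\|v_\beta-\bar v\|_{L^2}^2$. Therefore

$$
(\mathcal L_\beta-\mathcal L_\alpha)(v_\beta,\mu)+\tfrac\kappa2\|v_\beta-\bar v\|_{L^2}^2\le V(\beta)-V(\alpha)\le(\mathcal L_\beta-\mathcal L_\alpha)(\bar v,\mu_\beta).\tag{20}
$$

By Lemma 2.4, uniformly in the arguments occurring here,

$$
(\mathcal L_\beta-\mathcal L_\alpha)(v,\mu)=(\beta-\alpha)D(v,\mu)+O(|\beta-\alpha|^2),
$$

where

$$
D(v,\mu)=\int_Q\big(S_\alpha(h+v)-z_d\big)S'_\alpha(h+v)+\int S'_\alpha(h+v)\,d\mu.
$$

It follows from (20) that $v_\beta\to\bar v$ in $L^2(Q)$. Lemmas 2.3 and 2.4 then give $S_\beta(h+v_\beta)\to\bar y$ in $X$ and $D(v_\beta,\mu)\to D(\bar v,\mu)$.

We can thus pass to the limit in the normal cone inequality for $\mu_\beta$ and in the minimality of $v_\beta$ for $\mathcal L_\beta(\cdot,\mu_\beta)$. Every weak-star cluster point of $(\mu_\beta)$ therefore belongs to $\mathcal M_\alpha$. Since $D(\bar v,\cdot)$ is weak-star continuous, dividing (20) by $\beta-\alpha$ and letting $\beta\to\alpha$ from either side gives (19). The last assertion follows from Theorem 3.4. □

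A corner requires two measures that $y'$ distinguishes. The next lemma provides them without any knowledge of the optimal control.

**Lemma 4.2.** *Let $\alpha=m/q$. One can choose $w$ in (17) so that $\int_Q(S'_\alpha f)\nu=\int_Qu'f$ for all $f\in L^\infty(Q)$, where $u'$ satisfies*

$$
\int_{B\times(0,T)}|u'|>\int_{(\Omega\setminus B)\times(0,T)}|u'|.\tag{21}
$$

**Proof.** Keep $u$ fixed and differentiate the identity $\int_Q(S_\beta f)L_\beta^*u=\int_Qfu$ at $\beta=\alpha$. This gives

$$
u'=-S^*\Big(\sum_{j=0}^{q-1}g_j\,\Delta^{q-1-j}w\Big),\qquad g_j=\partial_\gamma D_-^\gamma g\big|_{\gamma=(j+1)\alpha}.
$$

For $t<t_1$ and $0<\gamma<1$, we have $D_-^\gamma g(t)=\Gamma(-\gamma)^{-1}\int(\tau-t)^{-1-\gamma}g(\tau)\,d\tau$. Thus $g_0$ extends analytically to $(-\infty,t_1)$, and as $t\to-\infty$ it is asymptotic to a nonzero multiple of $|t|^{-1-\alpha}\log|t|$. In particular, $g_0\not\equiv0$ on $(0,t_1)$.

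Put $e_\lambda=e^{i\lambda x_1}$. For $\phi\in\mathcal C_c^\infty(B\times[0,T))$, the identity $S^*L^*(e_\lambda\phi)=e_\lambda\phi$ reads

$$
S^*(e_\lambda\phi)=\lambda^{-2}e_\lambda\phi+2i\lambda^{-1}S^*(e_\lambda\partial_1\phi)-\lambda^{-2}S^*(e_\lambda L^*\phi).
$$

This class of amplitudes is stable under $\partial_1$ and $L^*$. Starting from $S^*(e_\lambda\phi)=O(1)$ and using the identity three times, we find $S^*(e_\lambda\phi)=\lambda^{-2}e_\lambda\phi+O(\lambda^{-3})$ in $L^\infty(Q)$ as $\lambda\to\infty$.

Take $w=(-\lambda^2)^{1-q}\chi\cos\lambda x_1$ with a fixed nonzero $\chi\in\mathcal C_c^\infty(B)$. The argument of $S^*$ in the formula for $u'$ is the real part of a finite sum $\sum_{k\ge0}\lambda^{-k}e_\lambda\phi_k$, with $\phi_0=g_0\chi$. Hence

$$
\lambda^2u'=-g_0\chi\cos\lambda x_1+O(\lambda^{-1})\quad\text{in }L^\infty(Q),
$$

and (21) holds for large $\lambda$. □

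**Theorem 4.3.** *For any $\Omega$, $T$ and $\kappa$ as above, there are $h$, $z_d$, $\mathcal U_{ad}$ and $K$, independent of $\alpha$, that satisfy (H1)–(H2), satisfy (11) at every order, and have the following property: $V$ is differentiable at $\alpha\in(0,1)$ if and only if $\alpha$ is irrational.*

**Proof.** We use the bounds (18). First,

$$
c_0:=\inf_{0<\alpha<1}\int_ZS_\alpha b>0.
$$

Indeed, (6) with $s=1/t$ gives $(1-e^{-1})\int_t^\infty\eta_r^\alpha\le rt^{-\alpha}\le r(1+1/t)$. So there is $r_0>0$, independent of $\alpha$, with $\int_0^t\eta_r^\alpha\ge1/2$ for $t\ge t_1$ and $r\le r_0$. The claim follows from (8) and the positivity of $k_r$.

Enumerate the rationals of $(0,1)$ as $(\alpha_j)$. Choose disjoint balls $B_j\subset B$ with $C_ST\sum_j|B_j|\le c_0/4$. Lemma 4.2, applied at the order $\alpha_j$ in $B_j\times(t_1,t_2)$, gives $u_j$, $\nu_j$ and $u'_j$. After multiplying them by positive constants, we may assume $2C_S\sum_j\|\nu_j\|_{L^1}\le c_0/4$. Define

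$$
h=\sum_j\mathbf 1_{B_j\times(0,T)}\operatorname{sign}u'_j,\qquad z_d=H\,\mathbf 1_Z,\qquad H=\frac{(C_S^2+\kappa)|Q|}{c_0},
$$

$$
G(y)=\int_Zy+\sum_j\Big|\int_Q(y-S_{\alpha_j}h)\,\nu_j\Big|,\qquad K=\{y\in X:G(y)\le0\}.
$$

The function $G$ is convex and Lipschitz, and depends only on $y|_{\overline Z}$. For $v\in\mathcal U_{ad}$ we have $|h+v|\le1$, so the sum in $G(S_\alpha(h+v))$ is at most $c_0/4$. Also $|\int_ZS_\alpha h|\le C_S\|h\|_{L^1}\le c_0/4$. Hence $G(S_\alpha(h+a))\le-c_0/2$, which proves (11) at every order. Normal measures to $K$ are supported in $\overline Z$, so (H2) holds. By Theorem 4.1, $V$ is differentiable at every irrational order.

Next, $0\notin\mathcal M_\alpha$. Otherwise $\bar v$ would minimize the cost over all of $\mathcal U_{ad}$. But $\int_Z\bar y\le G(\bar y)\le0$ gives $V(\alpha)\ge H^2|Z|/2$, whereas the control $b$ has cost at most

$$
\tfrac12(C_S^2+\kappa)|Q|-\tfrac34Hc_0+\tfrac12H^2|Z|<\tfrac12H^2|Z|.
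$$

Now let $\alpha=\alpha_j$ and $\mu\in\mathcal M_\alpha$. Since $\mu\ne0$ and $\inf G<0$, we have $G(\bar y)=0$ and $\mu\in\tau\,\partial G(\bar y)$ for some $\tau>0$. The $j$th term of the sum in $G$ vanishes at $\bar y$, because

$$
\int_Q(\bar y-S_{\alpha_j}h)\,\nu_j=\int_Q\bar v\,u_j=0.
$$

Let $G_j$ be $G$ with this term removed. The sum rule gives $\partial G(\bar y)=\partial G_j(\bar y)+[-1,1]\nu_j$. Thus $\mu=\tau(\mu'+\vartheta\nu_j)$ with $\mu'\in\partial G_j(\bar y)$ and $|\vartheta|\le1$.

Varying $\vartheta$ in $[-1,1]$ keeps this measure in $N_K(\bar y)$. It changes $\rho$ by a multiple of $u_j$, which does not affect (4). So both measures $\tau(\mu'\pm\nu_j)$ belong to $\mathcal M_\alpha$, and (19) yields

$$
V'_+(\alpha_j)-V'_-(\alpha_j)\ge2\tau\int_Qu'_j\,(h+\bar v).
$$

On $B_j\times(0,T)$ we have $h+\bar v=\operatorname{sign}u'_j$, and elsewhere $|h+\bar v|\le1$. By (21), the right-hand side is positive. □

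**Remark 4.4.** A corner at any one prescribed rational order $\alpha$ already occurs with a pointwise state bound. Take $\nu$ and $u'$ from Lemma 4.2, scaled so that $|\nu|\le1$. Use (18) and set

$$
h=\operatorname{sign}u',\qquad z_d=S_\alpha h+\mathbf 1_Z,\qquad K=\{y\le S_\alpha h+\operatorname{dist}(\cdot,Z)\}.
$$

As in Theorem 3.7(i), condition (11) holds at $\alpha$, the optimal control is zero, and $\mathbf 1_Z\pm\nu\in\mathcal M_\alpha$. Hence $V'_+(\alpha)-V'_-(\alpha)\ge2\|u'\|_{L^1(Q)}>0$.

## 5. Concluding remarks

Within the class (H1)–(H2), the irrationality of $\alpha$ is equivalent to each of three statements:

- no problem has two multipliers;
- every problem with a multiplier satisfies Slater's condition;
- the optimal cost of every problem satisfying Slater's condition at $\alpha$ is differentiable at $\alpha$.

The state constraints in Theorems 3.7(iii) and 4.3 are of integral type. We do not know whether pointwise bounds can replace them. The source in Theorem 3.7(ii) depends on time, and we also leave open whether uniqueness can fail at a rational order when $h=0$ and all bounds are constant.
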